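# FIXED POINT SETS OF CONTRACTIONS WITH COMPACT CONTRACTIBLE VALUES AND A UNIVERSAL SYSTEM OF PARAMETRIC MIXED QUASI-VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to homeomorphism, the fixed point sets of set-valued contractions of an infinite-dimensional Hilbert space whose values are compact absolute retracts. For every contraction constant in $(0,1)$, they are exactly the one-point space and the nonempty compact metric spaces without isolated points. All spaces of the second kind occur, as the parameter varies, among the solution sets of a single system of parametric mixed quasi-variational inclusions. This system satisfies the hypotheses of Ding and Yao, and all values of its data are compact absolute retracts. In finite dimensions, every bounded Lipschitz compact-valued mapping into $\mathbb R^n$, multiplied by a fixed 3-sphere, is an open and closed part of the fixed point mapping of a Lipschitz family of such contractions on $\mathbb R^{n+8}$.

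2020 *Mathematics Subject Classification.* 47H04, 47H09, 47J22, 49K40, 54C55.

*Key words and phrases.* Quasi-variational inclusions, set-valued contraction, fixed point set, absolute retract, sensitivity analysis, Hilbert space.

## 1. Introduction

A basic task in the theory of variational problems is to describe the solution set and the changes it undergoes when the data are perturbed. For single-valued, strongly monotone data there is only one solution to follow. Dafermos [6] treated this situation by the projection technique, and Agarwal, Huang and Tan [1] treated systems of inclusions by resolvents. For set-valued data, Ding and Luo [7] represented the solutions as fixed points of a set-valued contraction. Ding and Yao [8] carried this method over to a system of parametric mixed quasi-variational inclusions with compact-valued data. From the theorems of Nadler [13] and Lim [12], they deduced that the solution set is nonempty, closed and Lipschitz continuous in the parameter. These conclusions leave its shape undetermined.

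The shape of the fixed point set of a contraction has been studied under several hypotheses on the values. Schirmer [17] showed that connectedness passes from the values to the fixed point set on the real line, but not in general. Using continuous selections, Ricceri [14] proved that closed convex values in a Banach space give an absolute retract. Bressan, Cellina and Fryszkowski [3] obtained the analogous result for decomposable values. Górniewicz, Marano and Ślosarski [10] unified the two theorems under a selection hypothesis. Saint Raymond [15] proved that compact values give a compact fixed point set, and showed in [16] that convex values need not give a connected one when the Lipschitz constant equals one.

Convexity is a restrictive hypothesis for quasi-variational inclusions, because nonlinear mappings and resolvents do not preserve it. One would like to know what remains of Ricceri's theorem when the values are only topologically trivial: acyclic, contractible, or even absolute retracts.

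In this paper we answer that question for compact values in an infinite-dimensional Hilbert space. The fixed point set is nonempty and compact, and it has no isolated points unless it is a singleton. There is no other topological restriction, however small the contraction constant is (Corollary 3.1). The fixed point set can be a Cantor set, two disjoint arcs, a solenoid or a pseudo-arc, although every value is an absolute retract. Moreover, one Lipschitz family, with parameter in an open subset of the Hilbert space, realizes all nonempty compact metric spaces without isolated points (Theorem 3.3). So does one system of the type studied in [8] (Theorem 3.4).

In finite dimensions we do not give a classification. There we realize any bounded Lipschitz compact-valued mapping, up to a constant spherical factor, as an open and closed part of a fixed point mapping (Theorem 3.2). To our knowledge, no contraction of a Hilbert space with compact contractible values and a disconnected fixed point set has been given before.

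The idea of the construction is as follows. To prevent $x$ from being fixed, one removes a neighborhood of $x$ from its value, and this normally leaves a hole. With the Hopf map we lift $\mathbb R^4$ to a topological half-space which varies slowly with $x$ and always has $x$ on its boundary. A small hole then becomes a dent. One such lifting requires the fixed point set to be rotation invariant. Infinitely many liftings, used at successive scales, require only approximate invariance, and every compact metric space without isolated points has an embedding with this property.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $C(H)$ is the family of its nonempty compact subsets, and $\tilde H$ is the Hausdorff metric. We write $d(z,K)$ for the distance from $z$ to $K$, $|\cdot|$ for Euclidean norms, and $t_+=\max\{t,0\}$. For $0<\theta<1$, a mapping $T:H\to C(H)$ is a *$\theta$-contraction* if
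$$\tilde H(T(x),T(x'))\le\theta\|x-x'\|,\qquad\forall\,x,x'\in H.$$
The set $\operatorname{Fix}T=\{x:x\in T(x)\}$ is then closed, and it is nonempty by [13].

A *perfect compactum* is a nonempty compact metric space without isolated points. We abbreviate absolute retract to AR. Nonempty compact convex subsets of a Hilbert space are ARs, retracts of ARs are ARs, and every AR is contractible [2].

We recall the problem of [8]. Let $\Omega\subset H$ be nonempty and open, let $w_1,w_2\in H$, and let $\mu>0$. The data are mappings
$$A,B,C,D,E,F,G,Q,S:H\times\Omega\to C(H),$$
single-valued mappings $m,N_1,N_2$ into $H$, and mappings $M_1,M_2$ that are maximal monotone in their first argument. For $\lambda\in\Omega$, the set $Sol(\lambda)$ consists of the pairs $(x,y)\in H\times H$ satisfying
$$\begin{cases}w_1\in N_1(a,b,c,d,\lambda)+M_1(g-m(x,\lambda),e,\lambda),\\ w_2\in y-x+\mu N_2(f,q,\lambda)+\mu M_2(y,s,\lambda)\end{cases}\tag{2.1}$$
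for some $a,b,f,g,q,s$ in the respective values of $A,B,F,G,Q,S$ at $(x,\lambda)$, and some $c,d,e$ in the respective values of $C,D,E$ at $(y,\lambda)$.

**Special case.** Given $T:H\times\Omega\to C(H)$, let $M_1,M_2,m,w_1,w_2$ be zero and let $\mu=1/2$. Let $A,F,G$ have the value $\{x\}$ at $(x,\lambda)$, and let $B,D,E,Q,S$ be constantly $\{0\}$. Put $N_1=a-c$, $N_2=f$ and $C(y,\lambda)=T(2y,\lambda)$. Then
$$Sol(\lambda)=\{(x,x/2):x\in\operatorname{Fix}T(\cdot,\lambda)\}.\tag{2.2}$$

For the general problem, fix $\lambda$ and $\rho>0$, and write $J^M_\rho=(I+\rho M)^{-1}$. With selections as in (2.1), define
$$U(x,y)=\big\{x-g+m(x,\lambda)+J_\rho^{M_1(\cdot,e,\lambda)}\big(g-m(x,\lambda)+\rho w_1-\rho N_1(a,b,c,d,\lambda)\big)\big\},$$
$$V(x)=\big\{J_\mu^{M_2(\cdot,s,\lambda)}\big(x+w_2-\mu N_2(f,q,\lambda)\big)\big\}.$$
Then $Sol(\lambda)$ is the fixed point set of $(x,y)\mapsto U(x,y)\times V(x)$.

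**Definition 2.1.** System (2.1) is *contractive at $\lambda$* if the following hold for some $\rho>0$.

(i) The mappings $N_1(\cdot,\lambda)$, $N_2(\cdot,\lambda)$, $(e,u)\mapsto J_\rho^{M_1(\cdot,e,\lambda)}(u)$ and $(s,u)\mapsto J_\mu^{M_2(\cdot,s,\lambda)}(u)$ are continuous.

(ii) There are $\alpha,\beta,\gamma>0$ with $\alpha+\beta\gamma<1$ such that, for all $x,x',y,y'\in H$,
$$\tilde H(U(x,y),U(x',y'))\le\alpha\|x-x'\|+\beta\|y-y'\|,\qquad \tilde H(V(x),V(x'))\le\gamma\|x-x'\|.$$

These are the estimates (3.14) and (3.19) of [8], where the argument requires $\alpha+\beta<1$ and $\gamma<1$.

The first lemma is related to Saint Raymond's results [15] on the existence of a second fixed point. The function in its proof is suggested by the Apollonius circle of pursuit games [11].

**Lemma 2.1.** *Let $T:H\to C(H)$ be a $\theta$-contraction, and let $z_0\in T(x_0)$ with $z_0\ne x_0$. Then some $y\in\operatorname{Fix}T$ satisfies*
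$$0<\|y-x_0\|<\frac{2\|z_0-x_0\|}{1-\theta^2}.$$

*Proof.* By translation, assume $x_0=0$. Choose $\theta<\sigma<1$ and $0<\tau<(1-\sigma)\|z_0\|$, and put $c=(1-\theta^2)(\sigma^2-\theta^2)/4$. On the graph of $T$, which is complete, consider
$$\Psi(x,z)=\big(\|z-\theta^2x-z_0\|^2+\tau^2\big)^{1/2}+\sigma\|x-z\|.$$
Ekeland's principle [9] gives a point $(x,z)$ of the graph with $\Psi(x,z)\le\Psi(0,z_0)<\|z_0\|$ such that
$$\Psi(x',z')\ge\Psi(x,z)-\tfrac c3\big(\|x'-x\|+\|z'-z\|\big)\quad\text{whenever } z'\in T(x').\tag{2.3}$$

Suppose that $x\ne z$. The partial gradients of $\Psi$ at $(x,z)$ have the form $p=\sigma e-\theta^2n$ and $q=n-\sigma e$, where $\|e\|=1$ and $\|n\|\le1$. Hence
$$\|p\|^2-\theta^2\|q\|^2=(1-\theta^2)(\sigma^2-\theta^2\|n\|^2)\ge4c.$$
Since $\|p\|,\|q\|\le2$, we obtain $\|p\|-\theta\|q\|\ge c$. Take $x'=x-tp/\|p\|$ and $z'\in T(x')$ with $\|z'-z\|\le\theta t$. Then $\Psi(x',z')\le\Psi(x,z)-ct+o(t)$ as $t\downarrow0$, contrary to (2.3).

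Thus $y=x=z$ is a fixed point, and $\|(1-\theta^2)y-z_0\|<\|z_0\|$. Both inequalities follow. □

The next lemma supplies the lifting. Write $\mathbb R^5_+=\mathbb R\times\mathbb R^3\times[0,\infty)$.

**Lemma 2.2.** *There is a mapping $\Gamma:\mathbb R^4\times\mathbb R^4\to C(\mathbb R^4)$ with the following properties.*

(i) $\tilde H(\Gamma(u,z),\Gamma(u',z'))\le4(|u-u'|+|z-z'|)$.

(ii) *$\Gamma(u,u)=\Gamma(0,z)=\{0\}$, and $|w|\le|z|$ for $w\in\Gamma(u,z)$.*

(iii) *For $u\ne0$, there is a homeomorphism $(z,w)\mapsto p$ from the graph of $\Gamma(u,\cdot)$ onto $\mathbb R^5_+$ such that $|p|=|z|$ and the first coordinate of $p$ is $\langle z,u\rangle/|u|$.*

*Proof.* For $q=(a,b)\in\mathbb C^2=\mathbb R^4$, put
$$\omega(q)=\frac{(|a|^2-|b|^2,\ 2a\bar b)}{|q|}\in\mathbb R^3,\qquad\omega(0)=0.$$
This is the positively homogeneous extension of the Hopf map. It is continuous, surjective, norm preserving, and constant on each circle $\{e^{it}q\}$.

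For unit vectors $q,q'$, we have $\langle\omega(q),\omega(q')\rangle=2c^2-1\le c$, where $c$ is the modulus of their Hermitian product. By choosing the phase of $q'$, we therefore find, for any $q\in\mathbb R^4$ and $v'\in\mathbb R^3$, a point $q'\in\omega^{-1}(v')$ with
$$|q-q'|\le|\omega(q)-v'|.\tag{2.4}$$

Put $\ell(q)=\operatorname{Re}a-|\operatorname{Im}a|-|b|$ and $W=\{q:\ell(q)\le0\}$. The function $\ell$ is $\sqrt3$-Lipschitz. Suppose that $q\in W$, but the point $q'=(a',b')$ in (2.4) is not in $W$. Then $|a'|>|b'|$, the angle $\phi=|\arg a'|$ is less than $\pi/4$, and
$$\ell(q')=|a'|(\cos\phi-\sin\phi)-|b'|.$$
Multiply $q'$ by $e^{\pm it}$, choosing the sign that increases $\phi$. The point moves at speed $|q'|\le\sqrt2|a'|$, while $\ell$ decreases at rate at least $|a'|$ until it vanishes. So the point reaches $W$ within distance $\sqrt2\,\ell(q')\le\sqrt6\,|q-q'|$.

Since $0\in W$ and $1+\sqrt6<4$, the compact sets $W\cap\omega^{-1}(v)$ are nonempty and depend 4-Lipschitz continuously on $v$.

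Now regard $u$ and $z$ as quaternions, identify the imaginary quaternions with $\mathbb R^3$, and define
$$v(u,z)=\frac{\operatorname{Im}(\bar uz)}{|u|+|z|},\qquad v(0,0)=0,\qquad\Gamma(u,z)=W\cap\omega^{-1}(v(u,z)).$$
With $t=|z|/(|u|+|z|)$, the rate of change of $v$ in $u$ is at most $t+t(1-t)\le1$. The same bound holds in $z$. This proves (i), and (ii) is immediate.

Let $u\ne0$ and $e=u/|u|$. The formulas
$$\alpha=\langle z,e\rangle,\qquad q=(1+|z|/|u|)\,w$$
define a homeomorphism from the graph of $\Gamma(u,\cdot)$ onto $\mathbb R\times W$. Its inverse is determined by $z=e(\alpha+\omega(q))$, so $|z|^2=\alpha^2+|q|^2$.

Finally, $\pi(q)=(\operatorname{Im}a,b,-\ell(q))$ is a positively homogeneous homeomorphism from $W$ onto $\mathbb R^3\times[0,\infty)$. The mapping $q\mapsto|q|\pi(q)/|\pi(q)|$, with $0\mapsto0$, is then a norm preserving one. This proves (iii). □

We next fix the setting of the construction. Let $J=\{1\}$ or $J=\{1,2,\dots\}$. Let $Y$ be a Hilbert space, possibly zero, and let $Y_0\subset Y$ be nonempty, compact and convex. Fix $R>0$ and $0<\kappa\le1/8$, and put
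$$\varepsilon=\kappa/20,\qquad Z_0=\ell_2(J;\mathbb R^4),\qquad Z=Y\oplus Z_0,$$
$$X=\big\{z=(z_0,(z_j)_{j\in J})\in Z:\ z_0\in Y_0,\ |z_1|\le R,\ |z_j|\le\varepsilon^{j-1}|z_1|\ \ \forall j\in J\big\}.$$
The set $X$ is compact.

**Definition 2.2.** A continuous function $\varphi:X\to[0,\infty)$ is *admissible* if the following hold.

(i) Each $z$ with $\varphi(z)>0$ is a limit of points $z'\in X\setminus\{z\}$ satisfying $\varphi(z')+\|z-z'\|\le\varphi(z)$.

(ii) There are continuous functions $\chi_j\ge0$, $j\in J$, on $\{\varphi>0\}$, with sum one, such that at each point $z$ of this set:

- $\varphi(z)\le\kappa|z_j|$ whenever $\chi_j(z)>0$;
- $\varphi(z)$ is unchanged when the coordinates $z_j$ with $\chi_j(z)>0$ are replaced by any vectors of the same lengths.

**Lemma 2.3.** *For admissible $\varphi$ and $(x,\xi)\in Z\oplus Z_0$, define*
$$T_\varphi(x,\xi)=\big\{(z,\kappa w):\ z\in X,\ \varphi(z)\le\kappa\|z-x\|,\ w_j\in\Gamma(x_j,z_j)\ \ \forall j\in J\big\}.$$
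*Every value of $T_\varphi$ is a compact AR, and $\operatorname{Fix}T_\varphi=\varphi^{-1}(0)\times\{0\}$. If $\varphi'$ is also admissible, then*
$$\tilde H\big(T_\varphi(x,\xi),T_{\varphi'}(x',\xi')\big)\le6\kappa\|x-x'\|+2\|\varphi-\varphi'\|_\infty.\tag{2.5}$$

*Proof.* The formula for the fixed point set follows from $\Gamma(u,u)=\{0\}$.

*The values.* Fix $x$, and let $P$ be the set defined like $T_\varphi(x,\xi)$, but without the condition on $\varphi$. By Lemma 2.2, $P$ is compact and its topology is that of coordinatewise convergence.

If $x_j\ne0$, represent $(z_j,w_j)$ by $p_j\in\mathbb R^5_+$ as in Lemma 2.2(iii). If $x_j=0$, represent it by $p_j=z_j\in\mathbb R^4$. In these coordinates, $P$ is described by
$$z_0\in Y_0,\qquad|p_1|\le R,\qquad|p_j|\le\varepsilon^{j-1}|p_1|.$$
The conditions $z_0\in Y_0$ and $|p_j|\le\varepsilon^{j-1}R$ define a compact convex set, which retracts onto $P$ by radial shortening of the vectors $p_j$, $j\ge2$. Thus $P$ is an AR. It remains to retract $P$ onto $T_\varphi(x,\xi)$.

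Put
$$\Delta(z)=\big(\kappa^{-2}\varphi(z)^2-\|z-x\|^2\big)_+,\qquad\Delta_j(z)=\chi_j(z)\Delta(z),$$
with $\Delta_j=0$ where $\varphi=0$. These functions are continuous. If $\Delta_j(z)>0$, then $\varphi(z)\le\kappa|z_j|$, and hence
$$0<\Delta_j(z)\le|z_j|^2-|z_j-x_j|^2\le2\langle z_j,x_j\rangle.\tag{2.6}$$
In particular, $\Delta_j$ vanishes identically when $x_j=0$.

Leave $z_0$ unchanged, together with every $p_j$ for which $x_j=0$. For the other indices, write $p_j=(\alpha,v,t)$ and replace it by
$$p_j'=\Big(\alpha',\ v,\ \sqrt{t^2+\alpha^2-\alpha'^2}\Big),\qquad\alpha'=\alpha-\frac{\Delta_j(z)}{2|x_j|}.$$
If $\Delta_j(z)=0$, then $p_j'=p_j$. Otherwise (2.6) gives $0\le\alpha'\le\alpha$. So the formula is well defined, and $|p_j'|=|p_j|$. We obtain a continuous self-mapping of $P$ which fixes every point of $T_\varphi(x,\xi)$.

Let $z'$ be the $Z$-component of the image point. Then $|z_j'|=|z_j|$ and $|z_j'-x_j|^2=|z_j-x_j|^2+\Delta_j(z)$. Using Definition 2.2(ii), we get
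$$\|z'-x\|^2=\|z-x\|^2+\Delta(z)\ge\kappa^{-2}\varphi(z)^2=\kappa^{-2}\varphi(z')^2.$$
The image point lies in $T_\varphi(x,\xi)$, so the mapping is the required retraction.

*The estimate.* We first show that, for $z\in X$ and $t\ge0$, there is $z'\in X$ with
$$\|z-z'\|\le t,\qquad\varphi'(z')\le(\varphi'(z)-t)_+.\tag{2.7}$$
Minimize $\varphi'$ over the compact set of $z'\in X$ satisfying $\|z-z'\|\le t$ and $\varphi'(z')+\|z-z'\|\le\varphi'(z)$. If a minimizer violated (2.7), it would satisfy $\varphi'(z')>0$ and $\|z-z'\|<t$. Definition 2.2(i) would then give a point of the same set with a smaller value.

Now let $(z,\kappa w)\in T_\varphi(x,\xi)$, put $\delta=\|\varphi-\varphi'\|_\infty$, and apply (2.7) with
$$t=\frac{\delta+\kappa\|x-x'\|}{1-\kappa}.$$
Since $\varphi'(z)-t\le\kappa\|z-x\|+\delta-t\le\kappa\|z'-x'\|$, we have $\varphi'(z')\le\kappa\|z'-x'\|$. Lemma 2.2(i) gives $w_j'\in\Gamma(x_j',z_j')$ with $\|w-w'\|\le4(\|x-x'\|+t)$. Thus $(z',\kappa w')\in T_{\varphi'}(x',\xi')$, and its distance from $(z,\kappa w)$ is at most
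$$t+4\kappa(\|x-x'\|+t)\le6\kappa\|x-x'\|+2\delta.$$
Symmetry gives (2.5). □

For the rest of this section, take $J=\{1,2,\dots\}$, $Y=\{0\}$ and $R=1$. Put
$$\Lambda=\{z\in X:|z_j|=\varepsilon^{j-1}|z_1|\ \ \forall j\},\qquad\eta_j=2^{-j-6}\varepsilon^{j+1}.$$
Let $\mathcal O_j$ be the group of isometries which fix the coordinates with index less than $j$ and rotate each of the others independently. For nonempty compact $K\subset\Lambda$, set $K_1=\Lambda$ and $K_j=\mathcal O_jK$ for $j\ge2$. These compact sets decrease and contain $K$.

**Definition 2.3.** For $c>0$, let $\mathcal A_c$ be the family of nonempty compact sets $K\subset\Lambda$ such that
$$d(z,K)\le c\,\eta_j|z_1|,\qquad\forall\,j\ge1,\ z\in K_j.$$

Every member of $\mathcal A_c$ contains $0$.

**Lemma 2.4.** *Every perfect compactum is homeomorphic to a member of $\mathcal A_{1/9}$.*

*Proof.* Let $L$ be a perfect compactum, fix $b\in L$, and put $L'=L\setminus\{b\}$. Choose positive numbers $\delta_0,\delta_1,\dots$ such that
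$$\tau_j:=\sum_{i\ge j-1}\delta_i\le\eta_j/54,\qquad\forall\,j\ge1.$$

Take distinct points $b_0,b_1,\dots$ of $L'$ converging to $b$. There is a continuous function $s:L\to[0,1]$, vanishing only at $b$, with $s(b_n)=e^{-n\delta_0}$. Indeed, extend these values by Tietze's theorem, add the distance to $\{b,b_0,b_1,\dots\}$, and truncate at one. Put $f_0=\log s$ on $L'$.

Choose pairs $(A_j,B_j)$, $j\ge1$, of disjoint closed subsets of $L'$ such that any two distinct points lie in opposite members of some pair. We construct continuous mappings $f_j:L'\to S^3$ inductively, with two properties:

(a) $f_j(A_j)\cap f_j(B_j)=\emptyset$.

(b) For $y\in L'$ and $u\in S^3$, there is $y'\in L'$ with $|f_j(y')-u|\le\delta_j$ and $|f_i(y')-f_i(y)|\le\delta_j$ for $0\le i<j$.

Take a countable, locally finite cover of $L'$ by nonempty open sets $U_n$, on each of which $f_0,\dots,f_{j-1}$ oscillate by at most $\delta_j$. Take an injective path $\zeta:[0,3]\to S^3$ and a finite set $\Pi\subset[0,1]$ such that both $\zeta(\Pi)$ and $\zeta(\Pi+2)$ are $\delta_j$-dense in $S^3$.

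Since $L$ is perfect, each $U_n$ is infinite. We can therefore choose points $y_{n,t}\in U_n$, for $t\in\Pi$, all distinct. They form a closed discrete subset of $L'$. Assign to $y_{n,t}$ the number $t+2$ if $y_{n,t}\in B_j$, and the number $t$ otherwise. Apply Tietze's theorem on $A_j$, on $B_j$, and then on $L'$. This extends the assignment to a continuous function $k:L'\to[0,3]$ with $k(A_j)\subset[0,1]$ and $k(B_j)\subset[2,3]$. Then $f_j=\zeta\circ k$ satisfies (a) and (b).

Define
$$h(b)=0,\qquad h(y)=s(y)\big(\varepsilon^{j-1}f_j(y)\big)_{j\ge1}\quad(y\in L').$$
The mapping $h:L\to\Lambda$ is continuous, and it is injective by (a). Hence $K=h(L)$ is homeomorphic to $L$.

Let $z\in K_j\setminus\{0\}$. Write $z=\sigma(\varepsilon^{i-1}u_i)_{i\ge1}$ with $u_i\in S^3$, and put $u_0=\log\sigma$. Some $y\in L'$ satisfies $|f_i(y)-u_i|\le\delta_{j-1}$ for $0\le i<j$. For $j=1$ this follows from the choice of $s$, and for $j\ge2$ from the definition of $K_j$.

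Applying (b) successively gives, for each $n\ge j$, a point $y^n$ with $|f_i(y^n)-u_i|\le\tau_j$ for $0\le i\le n$. Since $s(y^n)\ge\sigma e^{-\tau_j}$, these points have a cluster point $y^*\in L'$. It satisfies the same inequalities for all $i$. Consequently
$$\|h(y^*)-z\|\le2\sigma(e^{\tau_j}-1+\tau_j)\le6\sigma\tau_j\le\eta_j|z_1|/9.$$
Thus $K\in\mathcal A_{1/9}$. □

**Lemma 2.5.** *Each $K\in\mathcal A_1$ is the zero set of an admissible function $\varphi_K$. These functions can be chosen so that*
$$\|\varphi_K-\varphi_{K'}\|_\infty\le6\tilde H(K,K').$$

*Proof.* Radial shortening of each $z_j$, $j\ge2$, to length at most $\varepsilon^{j-1}|z_1|$ is a 2-Lipschitz retraction of the convex set $\{z\in Z:|z_1|\le1\}$ onto $X$. Hence the length metric $d_X$ of $X$ satisfies
$$\|z-z'\|\le d_X(z,z')\le2\|z-z'\|.$$
It is invariant under $\mathcal O_1$, and shortest paths exist by compactness.

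Write $s(z)=|z_1|$, $d_j=d_X(\cdot,K_j)$ and $d_\infty=d_X(\cdot,K)$. The slices of $X$ with fixed $z_1$ are convex, so $d_1\le2\varepsilon s$. Passing through a nearest point of $K_j$ gives $d_\infty\le d_j+2\eta_j(s+d_j)$. Using this first for $j=1$ and then for all $j$, we obtain
$$d_\infty\le3\varepsilon s,\qquad d_j\le d_{j+1}\le d_\infty\le d_j+4\eta_js.\tag{2.8}$$

Define
$$\psi_j=(3-2^{1-j})d_j+16\eta_js,\qquad\psi_\infty=3d_\infty,\qquad\varphi=\varphi_K=\min_{1\le j\le\infty}\psi_j.$$
The minimum is attained because $\psi_j\to\psi_\infty$, and $\varphi$ is Lipschitz. By (2.8),
$$2d_\infty\le\varphi\le3d_\infty\le9\varepsilon s.\tag{2.9}$$
Thus $\varphi^{-1}(0)=K$. The asserted dependence on $K$ follows from $\tilde H(K_j,K_j')\le\tilde H(K,K')$.

To check Definition 2.2(i), suppose that $\varphi(z)=\psi_j(z)>0$. Then $d_j(z)>0$. This is clear for $j=\infty$. For finite $j$, the equality $d_j(z)=0$ would give $\psi_\infty(z)\le12\eta_js(z)<\psi_j(z)$, which is impossible. Move a small length $t$ along a shortest path towards $K_j$, or towards $K$ if $j=\infty$. Since $16\eta_i\le1$ for all $i$, this decreases $\psi_j$ by at least $t$, and (i) follows.

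For (ii), we first prove that
$$\varphi(z)\ge\varepsilon^{j+1}s(z)\quad\Longrightarrow\quad\varphi\text{ is constant on }\mathcal O_jz.\tag{2.10}$$
The functions $s$ and $\mu_j=\min\{\psi_1,\dots,\psi_j\}$ are invariant under $\mathcal O_j$. At a point where $\varphi<\mu_j$, some $i>j$ satisfies
$$(3-2^{-j})d_j\le\psi_i<\psi_j.$$
There we have $d_j<16\cdot2^j\eta_js$, and therefore
$$\mu_j\le\psi_j<2^{j+6}\eta_js=\varepsilon^{j+1}s.$$
So $\varphi=\mu_j$ on the invariant set $\{\mu_j\ge\varepsilon^{j+1}s\}$. This proves (2.10).

The intervals $(\varepsilon^{j+1},10\varepsilon^j)$, $j\ge1$, cover $(0,9\varepsilon]$. Take a subordinate partition of unity and compose it with $\varphi/s$. This gives functions $\chi_j$ on $\{\varphi>0\}$. The required invariance follows from (2.10), applied to the least $j$ with $\chi_j(z)>0$.

Finally, if $\chi_j(z)>0$, then (2.9) gives $y\in K$ with $\|z-y\|<5\varepsilon^js(z)$. Since $|y_j|=\varepsilon^{j-1}|y_1|$, we have
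$$|z_j|\ge\varepsilon^{j-1}s(z)(1-5\varepsilon^j-5\varepsilon)\ge\tfrac12\varepsilon^{j-1}s(z).$$
Thus $\varphi(z)<10\varepsilon^js(z)\le20\varepsilon|z_j|=\kappa|z_j|$. □

## 3. Topological structure and sensitivity analysis

**Theorem 3.1.** *Let $T:H\to C(H)$ be a $\theta$-contraction with connected values. Then $\operatorname{Fix}T$ is a singleton or a perfect compactum.*

*Proof.* Compactness is due to Saint Raymond [15], and we recall the argument. Every fixed point $y$ satisfies
$$d(y,T(x))\le\theta\|y-x\|,\qquad\forall\,x\in H.\tag{3.1}$$
Taking $x=0$ shows that $\operatorname{Fix}T$ is bounded. Suppose that finitely many balls of radius $r$, with centers $x_i$, cover it. By (3.1), it lies within distance $\theta r$ of the compact set $\bigcup_iT(x_i)$. It is therefore covered by finitely many balls of radius $(1+\theta)r/2$. Iteration shows that the closed set $\operatorname{Fix}T$ is totally bounded.

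Let $x\in\operatorname{Fix}T$. If $T(x)=\{x\}$, then (3.1) gives $\operatorname{Fix}T=\{x\}$. Otherwise the connected set $T(x)$ contains points different from $x$ and arbitrarily close to it. By Lemma 2.1, so does $\operatorname{Fix}T$. □

In the next theorem, $B_r$ and $S_r$ are the closed ball and the sphere of radius $r$ about the origin of $\mathbb R^4$.

**Theorem 3.2.** *Let $Y_0$ be a compact convex subset of a Hilbert space $Y$. Let $\lambda\mapsto K(\lambda)$ be an $L$-Lipschitz mapping from a metric space into the nonempty compact subsets of $Y_0$. Let $0<\theta<1$ and $R=1+8/\theta$. Then there are $\theta$-contractions $T(\cdot,\lambda)$ of $Y\oplus\mathbb R^8$, with compact AR values and $2L$-Lipschitz dependence on $\lambda$, such that*
$$\operatorname{Fix}T(\cdot,\lambda)=\big[(Y_0\times B_{R-1})\cup(K(\lambda)\times S_R)\big]\times\{0\}.$$

*Proof.* Take $J=\{1\}$ and $\kappa=\theta/8$, so that $X=Y_0\times B_R$. Let $\varphi_\lambda$ be the distance to the set in brackets. Since $X$ is convex, Definition 2.2(i) holds.

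The function $\varphi_\lambda$ is invariant under rotations of $z_1$. Where it is positive, we have $|z_1|>R-1=1/\kappa$, and so $\varphi_\lambda(z)\le1\le\kappa|z_1|$. Thus Definition 2.2(ii) holds with $\chi_1=1$.

Finally, $\|\varphi_\lambda-\varphi_{\lambda'}\|_\infty\le\tilde H(K(\lambda),K(\lambda'))$. Apply Lemma 2.3. □

*Remark 3.1.* For $Y=\{0\}$, we obtain a contraction of $\mathbb R^8$ with compact AR values whose fixed point set is the disjoint union of a ball and a sphere.

For a second example, let $Y=\mathbb C$ and $K(\lambda)=\{k:k^2=\lambda|\lambda|\}$, with $\lambda$ in the unit disc. This Lipschitz mapping has no continuous selection near $0$. Hence no continuous branch of fixed points, defined near $\lambda=0$, takes its value at $0$ in $K(0)\times S_R\times\{0\}$.

**Theorem 3.3.** *Let $H$ be infinite-dimensional, let $\Omega\subset H$ be nonempty and open, and let $0<\theta<1$. There is a mapping $T:H\times\Omega\to C(H)$ with the following properties.*

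(i) *Every value of $T$ is an AR.*

(ii) *There is a constant $L$ such that*
$$\tilde H(T(x,\lambda),T(x',\lambda'))\le\theta\|x-x'\|+L\|\lambda-\lambda'\|.$$

(iii) *Every perfect compactum is homeomorphic to $\operatorname{Fix}T(\cdot,\lambda)$ for some $\lambda\in\Omega$.*

*Proof.* Use the setting of Lemmas 2.4 and 2.5 with $\kappa=\theta/8$. We first construct a Lipschitz mapping $\Sigma:H\to\mathcal A_1$ whose values on a compact set include all members of $\mathcal A_{1/9}$.

Let $d_\Lambda$ be the length metric of $\Lambda$. Two points can be joined by rotating all coordinates along great circles at the smaller radius, and then moving radially. This gives
$$\|z-z'\|\le d_\Lambda(z,z')\le(1+\pi/2)\|z-z'\|\le3\|z-z'\|.$$
Shortest paths exist, and $d_\Lambda(z,0)=\|z\|\le2|z_1|$.

*Step 1: neighborhoods.* For $K\in\mathcal A_{1/9}$ and $r\ge0$, we claim that
$$K^r=\{z\in\Lambda:d_\Lambda(z,K)\le r\}$$
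belongs to $\mathcal A_1$. The condition for $j=1$ holds because $K\subset K^r$.

Let $j\ge2$, $z\in K^r$ and $O\in\mathcal O_j$. If $\|z\|\le r$, then $Oz\in K^r$, since $0\in K$. Otherwise choose $y\in K$ with $d_\Lambda(z,y)\le r<2|z_1|$. Then $|y_1|\le3|z_1|$, and
$$d_\Lambda(Oz,K)\le r+3d(Oy,K)\le r+\eta_j|z_1|.$$
Following a shortest path gives $d(Oz,K^r)\le\eta_j|z_1|$, as claimed.

*Step 2: coding.* Give $\mathcal A_{1/9}$ the Hausdorff metric $\tilde H_\Lambda$ induced by $d_\Lambda$. The inequalities of Definition 2.3 pass to Hausdorff limits, so this space is compact. Its diameter is at most 2.

For $n\ge0$, choose a finite partition $\mathcal P_n$ of it into sets of diameter at most $2^{1-n}$, with $\mathcal P_0$ trivial. Choose orthonormal vectors $v_{n,P}\in H$, for $n\ge0$ and $P\in\mathcal P_n$, and set
$$\iota(K)=4\sum_{n\ge0}2^{-n}v_{n,P_n(K)},$$
where $P_n(K)$ is the member of $\mathcal P_n$ containing $K$. If $K$ and $K'$ are first separated at level $n$, then
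$$\tilde H_\Lambda(K,K')\le2^{2-n}\le\|\iota(K)-\iota(K')\|.$$
The closure $\mathcal E$ of the range of $\iota$ is compact. The inverse of $\iota$ extends to a nonexpansive surjection $e\mapsto K(e)$ from $\mathcal E$ onto $\mathcal A_{1/9}$.

*Step 3: extension.* We extend by a union of enlarged values; for related extension results, see [4]. For $\lambda\in H$ and $e\in\mathcal E$, put
$$r_e(\lambda)=7d(\lambda,\mathcal E)-2\|\lambda-e\|,$$
$$\Sigma(\lambda)=\{z\in\Lambda:\ d_\Lambda(z,K(e))\le r_e(\lambda)\text{ for some }e\in\mathcal E\}.$$
The set $\Sigma(\lambda)$ is nonempty and compact. By Step 1 it is a union of members of $\mathcal A_1$, and hence it belongs to $\mathcal A_1$. Also $\Sigma(e)=K(e)$ for $e\in\mathcal E$.

Let $z\in\Sigma(\lambda)$, with corresponding point $e$, and put $\delta=\|\lambda-\lambda'\|$. Then $d_\Lambda(z,K(e))\le r_e(\lambda')+9\delta$. If $r_e(\lambda')\ge0$, it follows that $d(z,\Sigma(\lambda'))\le9\delta$.

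Otherwise, let $e'\in\mathcal E$ be nearest to $\lambda'$, and put $t=\|\lambda'-e'\|$. Then $r_{e'}(\lambda')=5t$ and $\|\lambda'-e\|>7t/2$, so
$$\begin{aligned}d_\Lambda(z,K(e'))&\le r_e(\lambda')+9\delta+\|e-e'\|\\&\le8t-\|\lambda'-e\|+9\delta\le r_{e'}(\lambda')+9\delta.\end{aligned}$$
Again $d(z,\Sigma(\lambda'))\le9\delta$. Thus $\Sigma$ is 9-Lipschitz.

*Step 4: the contractions.* Identify $Z\oplus Z_0$ with a closed subspace of $H$, and let $\pi$ be the orthogonal projection onto it. Define
$$T(x,\lambda)=T_{\varphi_{\Sigma(\lambda)}}(\pi x).$$
Lemmas 2.3 and 2.5 give (i), (ii) and
$$\operatorname{Fix}T(\cdot,\lambda)=\Sigma(\lambda)\times\{0\}.$$
By Lemma 2.4, every perfect compactum occurs for some $\lambda\in\mathcal E$. A translation and dilation of the parameter place $\mathcal E$ inside $\Omega$, which proves (iii). □

**Corollary 3.1.** *Let $H$ be infinite-dimensional, let $0<\theta<1$, and let $K$ be a metric space. The following are equivalent.*

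(i) *$K$ is homeomorphic to the fixed point set of a $\theta$-contraction of $H$ with compact AR values.*

(ii) *$K$ is homeomorphic to the fixed point set of a contraction of $H$ with compact connected values.*

(iii) *$K$ is a singleton or a perfect compactum.*

*Proof.* ARs are connected, so (i) implies (ii). Theorem 3.1 shows that (ii) implies (iii). Constant mappings and Theorem 3.3 show that (iii) implies (i). □

*Remark 3.2.* The same classification holds for any class of values between the compact ARs and the continua, such as the contractible compacta or the Čech acyclic compacta.

One can also multiply $T$ by a constant Hilbert cube. By Edwards' theorem [5], the product of a compact AR with the Hilbert cube is homeomorphic to the Hilbert cube. Thus the fixed point set can have uncountably many components even when all values are homeomorphic to one compact convex set.

**Theorem 3.4.** (i) *Suppose that system (2.1) is contractive at $\lambda$ and that $A,B,C,D,E,F,G,Q,S$ have compact connected values. Then $Sol(\lambda)$ is a singleton or a perfect compactum.*

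(ii) *Let $H$ be infinite-dimensional and let $\Omega\subset H$ be nonempty and open. There is a system (2.1), contractive at every parameter and satisfying the hypotheses of Theorems 3.1 and 3.2 of [8], in which these nine mappings have compact AR values and every perfect compactum is homeomorphic to $Sol(\lambda)$ for some $\lambda\in\Omega$.*

*Proof.* (i) The sets $U(x,y)$ and $V(x)$ are continuous images of products of continua, so they are compact and connected. Give $H\times H$ the Hilbert norm
$$\big(\|x\|^2+(\beta/\gamma)\|y\|^2\big)^{1/2}.$$
The Lipschitz constant of $U\times V$ is then at most the norm of the symmetric matrix
$$\begin{pmatrix}\alpha&\sqrt{\beta\gamma}\\ \sqrt{\beta\gamma}&0\end{pmatrix}.$$
This norm is the positive root of $t^2-\alpha t-\beta\gamma$, which is less than one because $\alpha+\beta\gamma<1$. Apply Theorem 3.1.

(ii) Insert the mapping of Theorem 3.3, with $\theta=1/4$, into the special case of Section 2. The assertions about the values and the solution sets follow from that theorem and (2.2). For $\rho=1$, we have $U(x,y)=T(2y,\lambda)$ and $V(x)=\{x/2\}$, so the system is contractive.

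It remains to check the hypotheses of [8]. The resolvents are the identity, and all other data are Lipschitz in the state and the parameter. In the notation of [8],
$$\alpha_G=\ell_G=\alpha_{A,B}=\ell_A=\ell_1=\ell_3=\alpha_F=\ell_F=k_1=1,\qquad\ell_C=1/2.$$
The remaining constants in its condition (3.3) can be taken arbitrarily small. When they are zero, the restrictions on the step sizes become $|\rho-2/3|\le2/3$ and $|\mu-1|\le1$. For $\rho=1$ and $\mu=1/2$, these and the other inequalities of that condition hold strictly. They therefore also hold for small positive values of the remaining constants. □

## 4. Conclusion

For contractions of an infinite-dimensional Hilbert space, compact AR values impose no topological restriction on the fixed point set beyond those imposed by compact connected values. The possible sets are exactly the singletons and the perfect compacta. A single Lipschitz system of parametric mixed quasi-variational inclusions realizes all the perfect compacta. Results on the connectedness of such solution sets therefore need hypotheses beyond contractibility of the individual values.

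In dimension at least eight, Theorem 3.2 already gives disconnected fixed point sets with compact AR values. We leave open the classification in a fixed finite dimension, and the classification when all values are arcs.

## References

[1] R. P. Agarwal, N. J. Huang and M. Y. Tan, *Sensitivity analysis for a new system of generalized nonlinear mixed quasi-variational inclusions*, Appl. Math. Lett. **17** (2004), 345–352.

[2] K. Borsuk, *Theory of Retracts*, PWN, Warsaw, 1967.

[3] A. Bressan, A. Cellina and A. Fryszkowski, *A class of absolute retracts in spaces of integrable functions*, Proc. Amer. Math. Soc. **112** (1991), 413–418.

[4] A. Bressan and A. Cortesi, *Lipschitz extensions of convex-valued maps*, Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. (8) **80** (1986), 530–532.

[5] T. A. Chapman, *Lectures on Hilbert Cube Manifolds*, CBMS Regional Conf. Ser. in Math. 28, Amer. Math. Soc., Providence, 1976.

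[6] S. Dafermos, *Sensitivity analysis in variational inequalities*, Math. Oper. Res. **13** (1988), 421–434.

[7] X. P. Ding and C. L. Luo, *On parametric generalized quasi-variational inequalities*, J. Optim. Theory Appl. **100** (1999), 195–205.

[8] X. P. Ding and J. C. Yao, *Sensitivity analysis for a system of parametric mixed quasi-variational inclusions*, J. Nonlinear Convex Anal. **8** (2007), 211–225.

[9] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[10] L. Górniewicz, S. A. Marano and M. Ślosarski, *Fixed points of contractive multivalued maps*, Proc. Amer. Math. Soc. **124** (1996), 2675–2683.

[11] R. Isaacs, *Differential Games*, Wiley, New York, 1965.

[12] T. C. Lim, *On fixed point stability for set-valued contractive mappings with applications to generalized differential equations*, J. Math. Anal. Appl. **110** (1985), 436–441.

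[13] S. B. Nadler, Jr., *Multi-valued contraction mappings*, Pacific J. Math. **30** (1969), 475–488.

[14] B. Ricceri, *Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes*, Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. (8) **81** (1987), 283–286.

[15] J. Saint Raymond, *Multivalued contractions*, Set-Valued Anal. **2** (1994), 559–571.

[16] J. Saint Raymond, *Fixed points for non-expansive set-valued mappings*, Le Matematiche **74** (2019), 321–336.

[17] H. Schirmer, *Properties of the fixed point set of contractive multi-functions*, Canad. Math. Bull. **13** (1970), 169–173.
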